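\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Qp}{\mathbb{Q}_{\geq 0}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\rep}{\mathbf{s}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\vars}[1]{\mathsf{vars}(#1)}
\newcommand{\key}[1]{\mathsf{Key}(#1)}
\newcommand{\att}[1]{\mathsf{Att}(#1)}
\newcommand{\val}{\mathsf{val}}
\newcommand{\glb}{\mathsf{glb}}
\newcommand{\bag}[1]{\{\!\{#1\}\!\}}
\newcommand{\attacks}{\rightsquigarrow}
\newcommand{\AGG}{\mathtt{AGG}}
\newcommand{\SUM}{\mathtt{SUM}}
\newcommand{\MAX}{\mathtt{MAX}}
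\newcommand{\MIN}{\mathtt{MIN}}
\newcommand{\AFOL}{\mathsf{AGGR}[\mathsf{FOL}]}
\newcommand{\ABCQ}{\mathsf{AGGR}[\mathsf{sjfBCQ}]}
\newcommand{\glbcqa}{\mathsf{GLB}\mbox{-}\mathsf{CQA}(g())}
\newcommand{\aggr}[4]{\mathsf{Aggr}_{#1}\,#2\,[#3,\ #4]}

\title{Computing Consistent Greatest Lower Bounds\\ One Block at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A database that violates its primary keys has many repairs, and an aggregation query may return a different number on each of them. Amezian El Khalfioui and Wijsen studied when the least of these numbers can be computed in first-order logic with aggregate operators, for self-join-free conjunctive queries with a monotone and associative operator over the non-negative rationals. We give a short, self-contained proof of the hard direction of their separation theorem, in full generality: if the attack graph is acyclic, then a rewriting exists and can be built in quadratic time. The proof rests on one exchange lemma, which resolves a single block. We also prove the converse from first principles, provided that the attack graph stays cyclic when numerical variables are replaced by constants, or that numbers are stored as weights of uninterpreted values. A two-atom query shows that the converse, originally stated with no proviso, is false without one.
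\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{consistent query answering} (CQA)~\cite{ABC99}, a query on an inconsistent database is answered by considering all minimal ways of restoring consistency. For primary keys, these are easy to describe. The facts of a relation that share a key value form a \emph{block}, and a \emph{repair} keeps one fact of every block. When the query returns a number, one reports the range of its values over the repairs~\cite{ABC01}. This paper is about the lower end of that range, the greatest lower bound (glb).

The class $\ABCQ$ consists of the numerical queries
\[
g():=\AGG(r)\leftarrow q,
\]
where $q$ is a conjunction of atoms with pairwise distinct relation names, $r$ is a numerical variable of $q$ or a non-negative rational, and $\AGG$ names an aggregate operator $\calF$. Such a query applies $\calF$ to the multiset of values that $r$ takes in the embeddings of $q$. The problem $\glbcqa$ asks, given a database instance, for the least value of $g()$ on a repair. The answer is a special constant $\bot$ if $q$ has no embedding in some repair.

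Amezian El Khalfioui and Wijsen~\cite{AW24} asked when this problem can be expressed in $\AFOL$, the extension of first-order logic with arbitrary aggregate operators. Their Separation Theorem~\cite[Theorem~1.1]{AW24} says that, for monotone and associative operators, quadratic time suffices to decide expressibility and to construct a rewriting if there is one. The test is acyclicity of the attack graph of $q$.

We prove this theorem in the following form. It distinguishes two ways of storing numbers. In the \emph{standard model}, which is that of~\cite{AW24}, numbers are entries of the tables. In the \emph{weighted model}, they are weights attached to uninterpreted entries (Section~\ref{sec:logic}).

\begin{theorem}[Separation Theorem]\label{the:main}
Let $g():=\AGG(r)\leftarrow q$ be a query in $\ABCQ$ whose operator is monotone and associative. Acyclicity of the attack graph of $q$ can be tested in quadratic time, and the following hold.
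\begin{enumerate}[label=(\arabic*)]
\item If the attack graph is acyclic, then, in either model, a numerical query in $\AFOL$ that solves $\glbcqa$ can be constructed in quadratic time.
\item If the attack graph is cyclic, then $\glbcqa$ is not expressible in $\AFOL$ in the weighted model. The same holds in the standard model, provided that the graph is still cyclic after the numerical variables of $q$ are replaced by constants.
\end{enumerate}
In particular, expressibility is decidable in quadratic time for all such queries in the weighted model, and in the standard model for those in which no numerical variable occurs in a key or in two atoms.
\end{theorem}

The proviso in item~(2) is absent from~\cite{AW24}, but it cannot be omitted. Section~\ref{sec:numerical} gives a query with a cyclic attack graph whose glb is expressible in the standard model. So, in that model, the acyclicity test can give the wrong answer when all cycles vanish upon fixing the numerical variables. For those queries the decision problem is settled neither by the argument of~\cite{AW24} nor here.

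Most of the work in~\cite{AW24} goes into item~(1), and that is where our simplification lies. Let $(F_1,\dots,F_n)$ be a topological sort of the attack graph. We show that the glb equals
\begin{equation}\label{eq:summin}
\bigoplus_{B_1}\ \min_{a_1\in B_1}\ \bigoplus_{B_2}\ \min_{a_2\in B_2}\ \cdots\ \bigoplus_{B_n}\ \min_{a_n\in B_n}\ w(a_1,\dots,a_n).
\end{equation}
Here $B_i$ ranges over all blocks of the relation of $F_i$, and $w(a_1,\dots,a_n)$ is the value of $g()$ on the instance $\{a_1,\dots,a_n\}$, or $\bot$ if these facts do not satisfy $q$. The operation $\oplus$ is the binary form of $\calF$. The constant $\bot$ is neutral for $\oplus$ and smaller than every number.

\begin{example}
Take $\SUM(r)\leftarrow R(\underline{x},y),S(\underline{y,z},r)$, with keys underlined, and the facts
\begin{gather*}
R(\underline{a},b),\quad R(\underline{a},b'),\quad R(\underline{a'},b),\quad R(\underline{a'},b''),\\
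S(\underline{b,c},1),\quad S(\underline{b,c},2),\quad S(\underline{b,c'},3),\quad S(\underline{b',c},5).
\end{gather*}
The inner sum of~\eqref{eq:summin} is $\min(1,2)+3=4$ for $y=b$, it is $5$ for $y=b'$, and it is $\bot$ for $y=b''$. The glb is therefore $\min(4,5)\oplus\min(4,\bot)=4$.
\end{example}

The difficulty is that~\eqref{eq:summin} may choose different facts from one block in different branches, whereas a repair has to choose once. In~\cite{AW24}, optimal sets of embeddings are built branch by branch and are then shown to be compatible. We work on the database instead. An \emph{Exchange Lemma} shrinks one block to a single fact without raising any of the relevant minima. Repeating this step ends in a repair, so compatibility never has to be checked.

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and basic notions. Section~\ref{sec:aggregate} introduces aggregation and states the inexpressibility result. Section~\ref{sec:acyclic} proves item~(1), and Section~\ref{sec:numerical} discusses the proviso in item~(2). The appendices prove item~(2) and assemble Theorem~\ref{the:main}.

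\section{Related Work}\label{sec:related}

Attack graphs are due to Wijsen~\cite{W12}. Koutris and Wijsen~\cite{KW17} showed that their acyclicity characterizes first-order rewritability for self-join-free Boolean conjunctive queries. Their proof uses a repair that is minimal for all values of the unattacked variables at once, and our Lemma~\ref{lem:uniform} is a numerical version of that idea. Minimal repairs are also central in the work of Figueira et al.~\cite{FPSS23}. Rewritings for aggregation queries go back to Fuxman~\cite{F07}, and least upper bounds are treated in~\cite{AW26}.

The closest work is~\cite{AW24}; see also the thesis~\cite{Thesis}. The proof of item~(1) in~\cite{AW24} takes more than a dozen lemmas. It introduces $\forall$embeddings and superfrugal repairs, relates them to maximal consistent sets of embeddings, and combines such sets through a Decomposition Lemma and a Consistent Extension Lemma. It also calls on the Boolean rewriting of~\cite{KW17}, on transitivity of acyclic attack graphs, and on the behavior of attacks under substitution. Our proof of item~(1) uses none of these. It does keep two ideas from~\cite[Appendices~D and~H]{AW24}: attacks from consistent relations can be ignored, and a product of two independent sets of embeddings is minimized by minimizing an aggregate on one side and a count on the other.

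Kolaitis, Pardal, Virtema, and Wijsen~\cite{KPVW25} proved that acyclicity also characterizes rewritability, in a logic of their own, over databases annotated with a naturally ordered positive semiring. The alternation of sums and minima in~\eqref{eq:summin} appears both there and in~\cite{AW24}. What we contribute is the argument for its correctness, which covers semirings as well (Remark~\ref{rem:semiring}).

For item~(2), \cite{AW24} appeals to a hardness result of~\cite{KW17} and to the locality of aggregate logic~\cite{HLNW01}. Locality applies to relations over uninterpreted values, which explains the need for a proviso. Our direct proof takes its two-atom cycle and its encoding of graphs from~\cite{KW17}. It replaces the locality theorem by a short induction in the style of bijective games~\cite{H96}, with a movable twist as in~\cite{CFI92}.

\section{Preliminaries}\label{sec:prelim}

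\paragraph{Facts and repairs.}
The set $\dom$ of constants contains the set $\Qp$ of non-negative rationals, called \emph{numbers}, and infinitely many other values. Each relation name has a fixed primary key. Some variables and some columns are \emph{numerical}. A numerical variable ranges over numbers, and a numerical column holds only numbers or, in an atom, numerical variables. A \emph{fact} is a variable-free atom, and an \emph{instance} is a finite set of facts. Facts with the same relation name and the same key value are \emph{key-equal}. The classes of key-equal facts of an instance are its \emph{blocks}. An instance is \emph{consistent} if its blocks are singletons, and a \emph{repair} is a subset with exactly one fact from each block.

\paragraph{Queries and embeddings.}
We fix a query $g():=\AGG(r)\leftarrow q$ in $\ABCQ$ and view $q$ as a non-empty set of atoms. For an atom $F$, the set $\vars{F}$ contains its variables, and $\key{F}$ contains those at key positions. Since $q$ has no self-joins, we can speak of the $F$-relation, $F$-facts, and $F$-blocks of an instance. Relations not named in $q$ are ignored. A \emph{valuation} over a set of variables maps them to constants, and maps numerical variables to numbers. It acts as the identity on constants. An \emph{embedding} in an instance $\db$ is a valuation $\mu$ over $\vars{q}$ with $\mu(q)\subseteq\db$.

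\paragraph{Attack graph.}
For $F\in q$, let $F^+$ be the least superset of $\key{F}$ such that, for every atom $H\neq F$ of $q$, $\key{H}\subseteq F^+$ implies $\vars{H}\subseteq F^+$. The atom $F$ \emph{attacks} a variable $v$ if some sequence of variables outside $F^+$ leads from $\vars{F}$ to $v$, with any two consecutive variables sharing an atom. We write $\att{F}$ for the set of variables attacked by $F$. It is disjoint from $F^+$. The \emph{attack graph} has an edge $F\attacks G$ whenever $F\neq G$ and $\vars{G}$ meets $\att{F}$.

We need four elementary properties, variants of which occur in~\cite{KW17,AW24}.

\begin{lemma}\label{lem:attacks}
Let $F,G,H\in q$.
\begin{enumerate}[label=(\alph*)]
\item If $H=F$ or $\vars{H}$ meets $\att{F}$, then $\vars{H}\subseteq F^+\cup\att{F}$.
\item If $F\attacks H$, then $\key{H}$ meets $\att{F}$.
\item If $\key{G}\subseteq F^+$, then $G^+\subseteq F^+\cup\att{F}$.
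\item If $\att{G}$ meets $F^+$ but not $\key{F}$, then $\vars{G}\subseteq F^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is immediate from the definition of $\att{F}$.

(b) Otherwise $\key{H}\subseteq F^+$ by~(a). Then $\vars{H}\subseteq F^+$, contradicting $F\attacks H$.

(c) It suffices that $\key{H}\subseteq F^+\cup\att{F}$ implies $\vars{H}\subseteq F^+\cup\att{F}$ for every atom $H$. This follows from the definition of $F^+$ if $H\neq F$ and $\key{H}\subseteq F^+$, and from~(a) otherwise.

(d) Build $F^+$ from $\key{F}$ by adding the variables of one atom at a time. The first atom that brings in a variable of $\att{G}$ has no such variable in its key. By~(b), that atom is $G$.
\end{proof}

\section{Aggregate Logic and CQA}\label{sec:aggregate}

\subsection{Aggregate Operators as Ordered Monoids}

An \emph{aggregate operator} maps each non-empty finite multiset of numbers to a number, and maps the empty multiset to an arbitrary constant. Following~\cite{AW24}, an operator $\calF$ is
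\begin{itemize}
\item \emph{associative} if $\calF(X\uplus Y)=\calF(\bag{\calF(X)}\uplus Y)$ for all non-empty $X$ and $Y$; and
\item \emph{monotone} if its value on a non-empty multiset does not decrease when elements are increased or added.
\end{itemize}
Let $\calF$ be the operator of $g()$. The problem $\glbcqa$ does not depend on $\calF(\emptyset)$, so we set $\calF(\emptyset):=\bot$ and order $\bot$ below all numbers. Then $\glbcqa$ asks for the minimum of $g()$ over all repairs, with no exceptional case.

Let $M$ be the set of values of $\calF$, including $\bot$. Put $u\oplus v:=\calF(\bag{u,v})$ for numbers $u,v\in M$, and let $\bot$ be neutral for $\oplus$. Write $k\cdot u$ for the $\oplus$-sum of $k$ copies of $u$, with $0\cdot u=\bot$.

\begin{lemma}\label{lem:monoid}
If $\calF$ is monotone and associative, then $\calF(X\uplus Y)=\calF(X)\oplus\calF(Y)$ for all finite multisets $X,Y$, and $(M,\oplus)$ is a commutative monoid. For $u,v\in M$, both $u\oplus v$ and $k\cdot u$ are non-decreasing in each argument.
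\end{lemma}
\begin{proof}
The identity is trivial if $X$ or $Y$ is empty, and otherwise follows by applying associativity twice. It transfers the monoid laws from $\uplus$ to $\oplus$. Now let $u<u'$ and $v\neq\bot$. If $u$ is a number, then $u\oplus v\leq u'\oplus v$ by monotonicity. If $u=\bot$, write $u'=\calF(X)$ and $v=\calF(Y)$. Then $u\oplus v=\calF(Y)\leq\calF(X\uplus Y)=u'\oplus v$. The claim for $k\cdot u$ follows because $\bot$ is least.
\end{proof}

\subsection{The Logic $\AFOL$}\label{sec:logic}

The logic $\AFOL$ extends first-order logic as follows~\cite{HLNW01,AW24}. For every aggregate operator $\calG$, formula $\varphi(\vec x,\vec y)$, and number or numerical variable $v$, there is a term
\[
\aggr{\calG}{\vec y}{v}{\varphi(\vec x,\vec y)}
\]
with free variables $\vec x$. It applies $\calG$ to the multiset that has one value of $v$ for each tuple $\vec y$ satisfying $\varphi$. Terms can be compared by equality and nested. A \emph{numerical query} is a term without free variables.

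This completes the description of the \emph{standard model}. In the \emph{weighted model}, which follows the style of metafinite structures~\cite{GG98}, no column and no variable of $q$ is restricted to numbers. Instead, an instance comes with a function $\omega\colon\dom\to\Qp$ that fixes every number. An embedding $\mu$ contributes $\omega(\mu(r))$, and the logic has numerical terms $\omega(x)$. Distinct entries may thus carry the same number. Section~\ref{sec:acyclic} is written for the standard model, and applies unchanged to the weighted one if every aggregated value of $r$ is replaced by its weight.

\subsection{Cyclic Attack Graphs}

The following theorem is item~(2) of Theorem~\ref{the:main}. It holds for every aggregate operator, and is proved in Appendix~\ref{app:cyclic}. Let $q^{0}$ be $q$ with every numerical variable replaced by $0$. The choice of constant does not affect the attack graph.

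\begin{theorem}\label{the:cyclic}
If the attack graph of $q^{0}$ is cyclic, then $\glbcqa$ is not expressible in $\AFOL$ in the standard model. If the attack graph of $q$ is cyclic, then it is not expressible in the weighted model.
\end{theorem}

\section{Rewriting for Monotone and Associative Operators}\label{sec:acyclic}

Throughout this section, $\calF$ is monotone and associative.

\begin{theorem}\label{the:acyclic}
Suppose that the attack graph of $q$ is acyclic. From a topological sort of it, one can construct in quadratic time a numerical query in $\AFOL$ that solves $\glbcqa$.
\end{theorem}

For a repair $\rep$ of $\db$ and a valuation $\theta$ over a subset of $\vars{q}$, define
\begin{align*}
\val(\rep,\theta)&:=\calF\big(\bag{\mu(r)\mid \mu\text{ is an embedding in }\rep\text{ that extends }\theta}\big),\\
\glb(\db,\theta)&:=\min\{\val(\rep,\theta)\mid \rep\text{ is a repair of }\db\}.
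\end{align*}
The answer to $\glbcqa$ is $\glb(\db):=\glb(\db,\varnothing)$, where $\varnothing$ is the empty valuation. By Lemma~\ref{lem:monoid},
\begin{equation}\label{eq:refine}
\val(\rep,\theta)=\bigoplus_{\theta'}\val(\rep,\theta'),
\end{equation}
where $\theta'$ ranges over the extensions of $\theta$ to any fixed larger subset of $\vars{q}$. Only finitely many terms differ from $\bot$.

Call an atom \emph{dirty} in $\db$ if its relation is inconsistent, and call a variable \emph{safe} in $\db$ if no dirty atom attacks it. A valuation \emph{points to} an $F$-block $B$ if it maps the key positions of $F$ to the key value of $B$.

\subsection{Resolving One Block}

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Let $X$ be the set of variables that are safe in $\db$. Let $F$ be a dirty atom that no dirty atom attacks, and let $B$ be an $F$-block. There is a fact $a\in B$ such that, for every valuation $\theta$ over $X$, the minimum $\glb(\db,\theta)$ is attained by a repair that contains $a$.
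\end{lemma}
\begin{proof}
We split off a part of the query that contains $F$ and can be optimized without knowing $\theta$. Note that $\key{F}\subseteq X$, since neither $F$ nor any other dirty atom attacks a variable of $\key{F}$.

\medskip\noindent\emph{Step 1: Splitting the query.}
Let $J$ be the set of dirty atoms $G$ with $\key{G}\subseteq F^+$. In particular, $F\in J$. Put
\[
A:=\bigcup_{G\in J}\att{G}\qquad\text{and}\qquad D:=F^+\setminus A.
\]
Let $q_1$ consist of $F$ and all atoms that contain a variable of $A$, and let $q_2:=q\setminus q_1$. Clearly $A$ is disjoint from $X$ and from $\vars{q_2}$. Moreover,
\begin{equation}\label{eq:split}
D\subseteq X\qquad\text{and}\qquad\vars{q_1}\subseteq A\cup D.
\end{equation}
For the first inclusion, suppose that a dirty atom $G$ attacks some $v\in F^+$. Then $G\in J$ by Lemma~\ref{lem:attacks}(d), so $v\in A$. For the second, Lemma~\ref{lem:attacks}(a) shows that each atom of $q_1$ has its variables in $G^+\cup\att{G}$ for some $G\in J$. By Lemma~\ref{lem:attacks}(c), this set lies in $F^+\cup A=A\cup D$.

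\medskip\noindent\emph{Step 2: Only one valuation of $D$ matters.}
Call a valuation $\theta$ over $X$ \emph{critical} if it points to $B$ and there is a fact $b\in B$ such that every repair containing $b$ has an embedding that extends $\theta$.

If $\theta$ is not critical, then every $a\in B$ works for $\theta$. Indeed, either $\theta$ does not point to $B$, and $\val(\rep,\theta)$ does not depend on the choice made in $B$; or every $a\in B$ lies in a repair $\rep$ with $\val(\rep,\theta)=\bot$. So we may assume that critical valuations exist, and consider only those.

Let $\theta,\theta'$ be critical, with witnesses $b,b'$, and take any repair $\mathbf{t}$ of $\db\setminus B$. There are embeddings $\mu\supseteq\theta$ in $\mathbf{t}\cup\{b\}$ and $\mu'\supseteq\theta'$ in $\mathbf{t}\cup\{b'\}$. They agree on $\key{F}$. They also map every atom $H\neq F$ into the consistent instance $\mathbf{t}$, so agreement on $\key{H}$ implies agreement on $\vars{H}$. Hence they agree on $F^+$. It follows that all critical valuations have the same restriction $\delta$ to $D$.

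\medskip\noindent\emph{Step 3: Optimizing $q_1$.}
As $q$ has no self-joins, the repairs of $\db$ are exactly the unions $\rep_1\cup\rep_2$, where $\rep_i$ is a repair of the relations of $q_i$. For critical $\theta$, define the finite sets
\begin{align*}
E_1&:=\{\alpha\text{ over }A\mid(\delta\cup\alpha)(q_1)\subseteq\rep_1\},\\
E_2&:=\{\beta\text{ over }\vars{q}\setminus A\mid\beta\supseteq\theta\text{ and }\beta(q_2)\subseteq\rep_2\}.
\end{align*}
By~\eqref{eq:split}, the embeddings in $\rep_1\cup\rep_2$ that extend $\theta$ are exactly the valuations $\alpha\cup\beta$ with $\alpha\in E_1$ and $\beta\in E_2$. Therefore,
\begin{equation}\label{eq:product}
\val(\rep_1\cup\rep_2,\theta)=
\begin{cases}
|E_2|\cdot\calF(\bag{\alpha(r)\mid\alpha\in E_1})&\text{if }r\in A,\\
|E_1|\cdot\calF(\bag{\beta(r)\mid\beta\in E_2})&\text{otherwise.}
\end{cases}
\end{equation}
The set $E_1$ depends only on $\rep_1$, and $E_2$ depends only on $\rep_2$ and $\theta$. Choose $\rep_1^*$ to minimize $\calF(\bag{\alpha(r)\mid\alpha\in E_1})$ in the first case, and $|E_1|$ in the second. By Lemma~\ref{lem:monoid}, exchanging any $\rep_1$ for $\rep_1^*$ does not increase~\eqref{eq:product}, whatever $\rep_2$ and the critical $\theta$ are. So the fact $a$ that $\rep_1^*$ takes from $B$ is as required.
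\end{proof}

\begin{example}
Let $q=\{R(\underline{x},z),\,S(\underline{x},y),\,T(\underline{y,z},r),\,U(\underline{v,x})\}$, and refer to atoms by their relation names. Suppose that $R$, $S$, and $T$ are dirty, so that $X=\{v,x\}$. For $F=R$ we get $F^+=\{x,y\}$, $J=\{R,S\}$, $A=\{y,z,r\}$, and $D=\{x\}$. The best fact in an $R$-block depends on the choices made for $S$ and $T$, and these three atoms form $q_1$. It does not depend on the value of $v$.
\end{example}

\begin{lemma}\label{lem:uniform}
If the attack graph is acyclic, then every instance $\db$ has a repair $\rep$ such that $\val(\rep,\theta)=\glb(\db,\theta)$ for every valuation $\theta$ whose variables are all safe in $\db$.
\end{lemma}
\begin{proof}
We use induction on $|\db|$. By~\eqref{eq:refine} and the monotonicity of $\oplus$, it suffices to treat valuations over the set $X$ of all safe variables. A consistent instance is its own only repair. Otherwise, acyclicity yields a dirty atom $F$ that no dirty atom attacks. Take an $F$-block $B$ with $|B|\geq2$, let $a$ be given by Lemma~\ref{lem:exchange}, and put $\db':=(\db\setminus B)\cup\{a\}$.

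The repairs of $\db'$ are the repairs of $\db$ that contain $a$. Hence $\glb(\db',\theta)=\glb(\db,\theta)$ for every $\theta$ over $X$. The variables of $X$ are still safe in $\db'$, so the repair that the induction hypothesis gives for $\db'$ also serves for $\db$.
\end{proof}

\subsection{Alternating Sums and Minima}

Let $(F_1,\dots,F_n)$ be a topological sort of the attack graph, so that $F_i\attacks F_j$ implies $i<j$. Given $\vec a=(a_1,\dots,a_i)$, where each $a_j$ is an $F_j$-fact of $\db$, let $\db[\vec a]$ be $\db$ with its $F_j$-relation replaced by $\{a_j\}$ for every $j\leq i$.

\begin{lemma}\label{lem:recursion}
For $1\leq i\leq n$ and $\vec a=(a_1,\dots,a_{i-1})$, with $B$ ranging over the $F_i$-blocks of $\db$,
\[
\glb(\db[\vec a])=\bigoplus_{B}\ \min_{b\in B}\ \glb(\db[\vec a,b]).
\]
\end{lemma}
\begin{proof}
Only $F_i,\dots,F_n$ can be dirty in $\db[\vec a]$, so the variables of $\key{F_i}$ are safe. Let $\rep$ be the repair of $\db[\vec a]$ given by Lemma~\ref{lem:uniform}. With $\theta$ ranging over the valuations of $\key{F_i}$,
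\[
\glb(\db[\vec a])=\val(\rep,\varnothing)=\bigoplus_\theta\val(\rep,\theta)=\bigoplus_\theta\glb(\db[\vec a],\theta).
\]
Each $\theta$ points to at most one $F_i$-block, and at most one $\theta$ points to a given block. If $\theta$ points to $B$, then an embedding in a repair extends $\theta$ exactly when it uses the fact chosen from $B$. Thus $\glb(\db[\vec a],\theta)=\min_{b\in B}\glb(\db[\vec a,b])$. Valuations that point to no block, and blocks to which no valuation points, contribute $\bot$ to their respective sums.
\end{proof}

Applying Lemma~\ref{lem:recursion} $n$ times gives~\eqref{eq:summin}, because $\db[a_1,\dots,a_n]=\{a_1,\dots,a_n\}$.

\begin{remark}\label{rem:semiring}
In the setting of~\cite{KPVW25}, facts are annotated with elements of a commutative semiring whose natural order is total. There, $\val$ sums, over the embeddings, the product of the annotations used. The right-hand side of~\eqref{eq:product} becomes a sum over $E_1$ times a sum over $E_2$, and one chooses $\rep_1^*$ to minimize the first factor. With the semiring's zero as $\bot$, the rest of the proofs of Lemmas~\ref{lem:exchange}--\ref{lem:recursion} is unchanged.
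\end{remark}

\subsection{The Rewriting}

\begin{proof}[Proof of Theorem~\ref{the:acyclic}]
We transcribe~\eqref{eq:summin} into $\AFOL$. Let $\calG$ agree with $\calF$, except that $\calG(\bag{u}):=u$. For $\SUM$ and $\MAX$ this changes nothing. By associativity, $\calG(\bag{u_1,\dots,u_k})=u_1\oplus\dots\oplus u_k$ for all $k\geq0$ and all numbers $u_1,\dots,u_k\in M$.

Write $F_i=R_i(\vec u_i)$, and let $\vec u$ list $\vars{q}$. Take fresh variables $\vec x_i$ and $\vec y_i$ for the key and non-key positions of $R_i$, and a fresh numerical variable $v$. Let $\varepsilon$ be the conjunction of the componentwise equalities $\vec x_i\vec y_i=\vec u_i$ for $1\leq i\leq n$. Put
\[
\varphi_n:=\exists\vec u\,\varepsilon\qquad\text{and}\qquad t_n:=\aggr{\calF}{\vec u}{r}{\varepsilon},
\]
and, for $i=n,\dots,1$,
\begin{align*}
\psi_i&:=\exists\vec y_i\,R_i(\vec x_i,\vec y_i)\ \land\ \forall\vec y_i\,\big(R_i(\vec x_i,\vec y_i)\rightarrow\varphi_i\big),\\
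\varphi_{i-1}&:=\exists\vec x_i\,\psi_i,\\
m_i&:=\aggr{\MIN}{(\vec y_i,v)}{v}{R_i(\vec x_i,\vec y_i)\land v=t_i},\\
t_{i-1}&:=\aggr{\calG}{(\vec x_i,v)}{v}{\psi_i\land v=m_i}.
\end{align*}
Suppose that $\vec x_j\vec y_j$ holds the entries of the fact $a_j$ for each $j\leq i$. We claim that $t_i$ evaluates to $\glb(\db[a_1,\dots,a_i])$, and that $\varphi_i$ is true exactly when this value is not $\bot$.

For $i=n$, this holds because $\varepsilon$ defines the embeddings in $\{a_1,\dots,a_n\}$. Assume the claim for $i$. Then $\psi_i$ selects the keys of those blocks whose minimum in Lemma~\ref{lem:recursion} is not $\bot$, and on these keys $m_i$ computes that minimum. The other blocks do not affect the sum, and the sum is $\bot$ exactly when no block is selected. This proves the claim for $i-1$.

Hence $t_0$ solves $\glbcqa$. Each $\varphi_i$ and $\psi_i$ has length $O(|q|)$, and $t_{i-1}$ consists of one copy of $t_i$ and $O(|q|)$ further symbols. So $t_0$ can be written out in quadratic time.
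\end{proof}

\section{Numerical Variables in Attack Cycles}\label{sec:numerical}

Often numbers are only aggregated, and are used neither as keys nor in joins. The proviso of Theorem~\ref{the:main}(2) is then automatic.

\begin{lemma}\label{lem:plain}
If no numerical variable occurs in a key or in two atoms of $q$, then $q$ and $q^0$ have the same attack graph.
\end{lemma}
\begin{proof}
The keys are unchanged, so each $F^+$ merely loses its numerical variables. A variable that occurs in only one atom can be dropped from any sequence that witnesses an attack between two distinct atoms.
\end{proof}

In general some proviso is needed. The next proposition is a counterexample to~\cite[Theorem~5.5]{AW24} as stated there. It relies on the fact that the logic of~\cite{AW24} admits every aggregate operator.

\begin{proposition}\label{pro:counter}
Let $g():=\SUM(r)\leftarrow R(\underline{x},r),S(\underline{y},r)$, where the second columns are numerical. The two atoms attack each other, yet $\glbcqa$ is expressible in $\AFOL$ in the standard model.
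\end{proposition}
\begin{proof}
Both atoms attack $r$. Let $\calE$ be an operator that maps the finite multisets of numbers injectively into $\mathbb{N}$. The term
\[
c_R:=\aggr{\calE}{(x,v)}{v}{\exists r\,R(x,r)\land v=\aggr{\calE}{r}{r}{R(x,r)}}
\]
determines the $R$-relation up to a renaming of its key values. Define $c_S$ likewise. Since $x$ and $y$ each occur only once in the query, the pair $(c_R,c_S)$ determines the glb. This pair can be read off the multiset $\bag{c_R,c_S,c_S}$. So every function from such pairs to numbers is computed, for a suitable operator $\mathcal{H}$, by the term
\[
\aggr{\mathcal{H}}{(i,v)}{v}{(i=0\land v=c_R)\lor((i=1\lor i=2)\land v=c_S)}.
\]
In particular, there is a term $t$ that equals the glb whenever the glb is a number, and a term $t'$ that equals $1$ in that case and $0$ otherwise. The query $\aggr{\SUM}{v}{v}{t'=1\land v=t}$, with value $\bot$ on the empty multiset, solves $\glbcqa$.
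\end{proof}

\section{Summary and Open Questions}\label{sec:summary}

For a self-join-free query with an acyclic attack graph and a monotone, associative operator, the blocks of a database can be resolved one at a time while preserving the minima for all values of the safe variables. This gives the identity~\eqref{eq:summin} and a rewriting of quadratic size. A cyclic attack graph excludes a rewriting in the weighted model. It does so in the standard model if a cycle remains after the numerical variables are fixed.

The other cyclic queries remain to be classified in the standard model. Proposition~\ref{pro:counter} shows that some of them are rewritable when all operators are allowed. One may instead restrict the logic to the usual operators of SQL. Numerical columns are ordered, however, and lower bounds for aggregate logics over ordered data are known to run into open problems of complexity theory~\cite{HLNW01,L03}.

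\appendix

\section{Proof of Theorem~\ref{the:cyclic}}\label{app:cyclic}

Let $\tau$ be a numerical query in $\AFOL$. We build instances $\db_1$ and $\db_0$ on which $\tau$ has the same value, although every repair of $\db_1$ satisfies $q$ and some repair of $\db_0$ does not. The glb is then a number on $\db_1$ and $\bot$ on $\db_0$, so $\tau$ does not compute it.

In the standard model we carry out the construction for $q^0$. The resulting instances have $0$ wherever $q$ has a numerical variable, so their repairs satisfy $q$ exactly when they satisfy $q^0$. In both models we may thus assume that $q$ has a cyclic attack graph and that none of its variables is restricted to numbers.

\begin{lemma}[\cite{KW17}]\label{lem:twocycle}
There are atoms $F,G$ with $F\attacks G$ and $G\attacks F$.
\end{lemma}
\begin{proof}
Let $F\attacks G\attacks H$ be consecutive edges of a shortest cycle, and suppose that $G$ does not attack $F$. Then $H\neq F$. Since $F\attacks G$, we have $\vars{G}\not\subseteq F^+$, so $\att{G}$ is disjoint from $F^+$ by Lemma~\ref{lem:attacks}(d). A sequence witnessing $G\attacks H$ therefore avoids $F^+$. Its first variable lies in $\vars{G}$, and hence in $\att{F}$ by Lemma~\ref{lem:attacks}(a). So $F\attacks H$, which gives a shorter cycle.
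\end{proof}

\paragraph{The instances.}
Fix such $F$ and $G$ and a large even integer $\ell$. Take two disjoint paths, numbered $0$ and $1$, where path $c$ has the vertices $(c,0),\dots,(c,\ell)$. The vertex $(c,j)$ has \emph{level} $j$, and is called even or odd according to $j$.

We use the subsets of edges as new non-numerical constants. They are distinct from the constants in $q$ and $\tau$, and from the values of $\tau$'s operators on the empty multiset. In the weighted model, every non-numerical constant gets weight $1$. For an edge $e$ and a variable $v$, let $\theta_e(v)$ be the subset of $e$ that contains
\[
\text{the even end of $e$ if and only if $v\notin G^+$,}\qquad\text{the odd end of $e$ if and only if $v\notin F^+$.}
\]
Put $\db^*:=\bigcup_e\theta_e(q)$.

\begin{lemma}\label{lem:gadget}
The instance $\db^*$ has the following properties.
\begin{enumerate}[label=(\roman*)]
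\item The relation of each atom $H\notin\{F,G\}$ is consistent.
\item The facts $\theta_e(F)$ are pairwise distinct, and two of them are key-equal exactly when their edges have the same even end. The same holds for $G$ and odd ends.
\item For every embedding $\mu$, there is an edge $e$ with $\mu(F)=\theta_e(F)$ and $\mu(G)=\theta_e(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\theta_e(H)$ and $\theta_f(H)$ be key-equal. If the odd ends of $e$ and $f$ differ, then $\key{H}\subseteq F^+$, so $\vars{H}\subseteq F^+$ and neither fact mentions an odd vertex. In every case, then, corresponding entries of the two facts contain the same odd vertices. By symmetry they contain the same even vertices, so the facts are equal.

(ii) We have $\key{F}\subseteq F^+$, and $\key{F}\not\subseteq G^+$ by Lemma~\ref{lem:attacks}(b). Also $\vars{F}\not\subseteq F^+$, because $F$ attacks $G$. So the key of $\theta_e(F)$ records exactly the even end of $e$, and the whole fact records both ends. The argument for $G$ is symmetric.

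(iii) On each atom, $\mu$ agrees with some $\theta_h$. Say it agrees with $\theta_e$ on $F$ and with $\theta_f$ on $G$. The variables in a sequence witnessing $F\attacks G$ lie outside $F^+$, so each of their values contains an odd vertex. Consecutive variables share an atom, so this vertex is the same throughout. Hence $e$ and $f$ have the same odd end. From $G\attacks F$, they have the same even end.
\end{proof}

By~(ii), each vertex has a block whose facts correspond to its incident edges. For $c\in\{0,1\}$, let $\db_c$ be $\db^*$ without the blocks of the vertices $(1,0)$ and $(c,\ell)$. Each of these blocks is a single $F$-fact. By Lemma~\ref{lem:gadget}, a repair of $\db_c$ lets every other vertex pick an incident edge, and it satisfies $q$ exactly when some edge is picked by both of its ends.

In $\db_1$, all $\ell+1$ vertices of path $0$ pick among $\ell$ edges, so every repair satisfies $q$. In $\db_0$, each path has an end that does not pick. Letting every vertex pick the edge toward that end gives a repair that falsifies $q$. The following lemma therefore completes the proof of Theorem~\ref{the:cyclic}.

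\begin{lemma}
If $\ell$ is large enough, then $\tau$ has the same value on $\db_1$ and $\db_0$.
\end{lemma}
\begin{proof}
The \emph{level} of a non-empty subset of an edge is the largest level of its vertices. Other constants have no level. For $1\leq p\leq\ell-2$, let $\sigma_p$ be the involution of $\dom$ that sends each constant of level greater than $p$ to its counterpart on the other path, and fixes everything else. It preserves levels and weights. A \emph{gap} of a tuple is an interval within $\{1,\dots,\ell-2\}$ that contains the level of none of its entries.

We show by induction that every subformula or numerical subterm $\chi(\vec x)$ of $\tau$ has a bound $d\geq1$, independent of $\ell$, with the following property:
\begin{quote}
if $p$ lies in a gap $I$ of $\vec c$ with $|I|\geq d$, then $\chi(\vec c)$ on $\db_1$ and $\chi(\sigma_p(\vec c))$ on $\db_0$ have the same value.
\end{quote}
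The lemma is the case $\chi=\tau$, with the empty tuple.

Consider a fact of $\db^*$ with no entry of level $p$. Its levels lie among two consecutive integers, so $\sigma_p$ either fixes it or sends it to its counterpart in $\db^*$. Moreover, $\sigma_p$ fixes the block of $(1,0)$ and exchanges those of $(1,\ell)$ and $(0,\ell)$. This settles relational atoms. Equalities are preserved because $\sigma_p$ is a bijection that fixes the constants of $\tau$ and the values of its numerical terms. For these atomic formulas and for Boolean connectives, the largest bound of the constituents suffices, or $d=1$ if there are none.

Now let $\chi$ be a quantification or an aggregation that binds $k$ variables in a formula $\chi'$ with bound $d'$. Take $d:=(k+1)(d'+1)$. For any $k$-tuple $\vec b$, removing its levels from $I$ leaves at most $k+1$ intervals, one of which has size at least $d'$. Let $p(\vec b)$ be the least element of the first such interval. Since $p(\vec b)$ depends only on the levels in $\vec b$, the map
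\[
\pi(\vec b):=\sigma_{p(\vec b)}(\vec b)
\]
is an involution of $\dom^k$. Also $\sigma_{p(\vec b)}(\vec c)=\sigma_p(\vec c)$, because $p$ and $p(\vec b)$ lie in the same gap of $\vec c$. By the induction hypothesis, $\chi'(\vec c,\vec b)$ holds on $\db_1$ exactly when $\chi'(\sigma_p(\vec c),\pi(\vec b))$ holds on $\db_0$. So $\pi$ is a bijection between the satisfying tuples on the two sides, and it preserves numbers and weights. A quantifier therefore yields the same truth value on both sides, and an aggregate operator receives the same multiset.
\end{proof}

\section{Proof of Theorem~\ref{the:main}}

For each atom $F$, the set $F^+$ can be computed in linear time by keeping, for each atom, a count of its key variables not yet reached~\cite{BB79}. The set $\att{F}$ is then found by one search, avoiding $F^+$, in the incidence graph of atoms and variables. So the attack graph can be built and tested for cycles in quadratic time, and a topological sort is obtained if there is no cycle.

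Item~(1) now follows from Theorem~\ref{the:acyclic}, and item~(2) is Theorem~\ref{the:cyclic}. By these two items and Lemma~\ref{lem:plain}, expressibility is equivalent to acyclicity in both cases named in the last sentence of the theorem.\qed

\begin{thebibliography}{99}

\bibitem{Thesis}
A.~Amezian El Khalfioui.
\emph{Computing Range Consistent Answers to Conjunctive Queries with Aggregation}.
PhD thesis, University of Mons.

\bibitem{AW24}
A.~Amezian El Khalfioui and J.~Wijsen.
Computing range consistent answers to aggregation queries via rewriting.
\emph{Proc. ACM Manag. Data}, 2(5), 2024. Numbering follows arXiv:2409.01648.

\bibitem{AW26}
A.~Amezian El Khalfioui and J.~Wijsen.
Computing consistent least upper bounds in aggregate logic.
In \emph{ICDT}, LIPIcs 365, article~4, 2026.

\bibitem{ABC99}
M.~Arenas, L.~Bertossi, and J.~Chomicki.
Consistent query answers in inconsistent databases.
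In \emph{PODS}, pages 68--79, 1999.

\bibitem{ABC01}
M.~Arenas, L.~Bertossi, and J.~Chomicki.
Scalar aggregation in FD-inconsistent databases.
In \emph{ICDT}, pages 39--53, 2001.

\bibitem{BB79}
C.~Beeri and P.~A. Bernstein.
Computational problems related to the design of normal form relational schemas.
\emph{ACM Trans. Database Syst.}, 4(1), 1979.

\bibitem{CFI92}
J.-Y. Cai, M.~F\"urer, and N.~Immerman.
An optimal lower bound on the number of variables for graph identification.
\emph{Combinatorica}, 12(4), 1992.

\bibitem{FPSS23}
D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo.
A simple algorithm for consistent query answering under primary keys.
In \emph{ICDT}, 2023. arXiv:2301.08482.

\bibitem{F07}
A.~Fuxman.
\emph{Efficient Query Processing over Inconsistent Databases}.
PhD thesis, University of Toronto, 2007.

\bibitem{GG98}
E.~Gr\"adel and Y.~Gurevich.
Metafinite model theory.
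\emph{Inf. Comput.}, 140(1), 1998.

\bibitem{H96}
L.~Hella.
Logical hierarchies in PTIME.
\emph{Inf. Comput.}, 129(1), 1996.

\bibitem{HLNW01}
L.~Hella, L.~Libkin, J.~Nurmonen, and L.~Wong.
Logics with aggregate operators.
\emph{J. ACM}, 48(4), 2001.

\bibitem{KPVW25}
P.~G. Kolaitis, N.~Pardal, J.~Virtema, and J.~Wijsen.
Rewriting consistent answers on annotated data.
In \emph{PODS}, 2025. arXiv:2412.11661.

\bibitem{KW17}
P.~Koutris and J.~Wijsen.
Consistent query answering for self-join-free conjunctive queries under primary key constraints.
\emph{ACM Trans. Database Syst.}, 42(2), 2017.

\bibitem{L03}
L.~Libkin.
Expressive power of SQL.
\emph{Theor. Comput. Sci.}, 296(3), 2003.

\bibitem{W12}
J.~Wijsen.
Certain conjunctive query answering in first-order logic.
\emph{ACM Trans. Database Syst.}, 37(2), 2012.

\end{thebibliography}

\end{document}
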